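\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bH}{\mathbf H}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\ul}[2]{\|#1\|_{#2,\mathrm{ul}}}

\title{Optimal nodal control of tree-shaped gas networks and the local exponential turnpike property for time-dependent targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a tracking problem with an $H^2$-objective for the quasilinear isothermal Euler equations on a tree-shaped network that is controlled at all boundary nodes and compressors. The target may depend on time and need not solve the equations. We assume that the initial state and the target are close to a subsonic steady state with non-vanishing flow, and that the time derivative of the target is small. These conditions do not involve the time horizon, and the pipes need not be short.

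We show that optimal solutions exist and that their states and controls are exponentially close, away from both ends of the time interval, to one trajectory determined by the target. For periodic or stationary targets, this turnpike solves the periodic or the static problem. The proof parametrizes the flow by nodal profiles and compensates the loss of derivatives by showing that the turnpike has one more derivative than the objective provides.
\end{abstract}

\section{Introduction}

An optimal control problem has the exponential turnpike property if its solutions on long time intervals approach, at an exponential rate, a trajectory that depends neither on the initial state nor on the horizon. For autonomous data, this trajectory typically solves a static problem. For time-dependent data, it moves in time and its existence is part of the question. We refer to \cite{TZ} for a survey.

Among hyperbolic systems, the linear case is the best understood. Integral turnpike results for boundary control are given in \cite{GH}, and exponential ones for dissipative multi-dimensional systems in \cite{Yang}. Periodic turnpikes for linear--quadratic problems in Hilbert spaces are obtained in \cite{TZZ,TZeZ}. For semilinear equations, local results follow by perturbing the linearized optimality system \cite{TZZ,GSS}.

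The closest work to ours is that of Gugat, Herty, Schuster and Zhou \cite{GHSZ}, who treat the quasilinear isothermal Euler equations on two pipes joined by a compressor. Their Theorem 4.1 shows that optimal states converge exponentially in $H^2$ to the target. It rests on three restrictions. The target has to be a steady state with its stationary controls, so that the turnpike is known beforehand and has zero cost. The Lyapunov estimate requires short pipes (Lemmas 3.1 and 3.2 there). Finally, the initial data and the controls are bounded by small constants that depend on the horizon.

Our main result, Theorem \ref{thm:main}, removes these three restrictions. The target may be any function of time that stays near a subsonic reference steady state and has a small time derivative, such as a demand forecast with small fluctuations. We construct the corresponding turnpike and prove an exponential estimate in $H^2$ for the state and for the controls. The smallness conditions are independent of the horizon, no bound is imposed on the feasible controls, and the network may be any tree that carries a subsonic steady flow and is controlled at all boundary nodes. The theorem of \cite{GHSZ} is a special case (Remark \ref{rem:source}). We are not aware of an earlier exponential turnpike theorem for a quasilinear hyperbolic system with time-dependent targets.

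The difficulty is a loss of derivatives. The $H^2$-estimate for the difference of two non-stationary solutions involves a third derivative of one of them, and the objective does not control this derivative. Hence the perturbation arguments of \cite{TZZ,GSS} are not available. We show instead that the cost grows quadratically around an optimal trajectory that is small in $H^3$. Comparing such a trajectory with its own time translates bounds its $H^3$-norm by the size of the target, and a continuation argument closes the circle.

Several ingredients come from earlier work. Solving the system in the space direction from data at a node is the basis of nodal profile control \cite{GHS,Li,LWG}. Such data act as a flat output, and flatness was used in \cite{FLT} to prove finite-dimensional linear--quadratic turnpike results. Comparison with modified trajectories is a classical way to bound approximate minimizers \cite{Zas}, and it yields exponential estimates for steady targets in \cite{EGPZ,GHSZ}. We also use Widman's hole-filling argument \cite{Wid} and Nirenberg's method of difference quotients.

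Section \ref{sec:2} introduces the network and the optimal control problem. In Section \ref{sec:3}, we study nodal profiles and obtain the existence of optimal solutions. The turnpike theorem is stated and proved in Section \ref{sec:4}. Section \ref{sec:5} treats periodic and stationary targets, and Section \ref{sec:6} concludes.

\section{The tracking problem for the gas network}\label{sec:2}

This section fixes the equations in the pipes, the conditions at the nodes and the class of solutions. The optimal control problem is formulated at its end.

\subsection{The flow in the pipes}

The network is a finite tree with pipes $[0,L_i]$, $i=1,\dots,N$. We omit the pipe index when possible. In each pipe, the density $\rho>0$ and the mass flux $q$ satisfy
\[
\rho_t+q_x=0,\qquad q_t+\Big(\frac{q^2}{\rho}+a^2\rho\Big)_x=-f_g\frac{q|q|}{2D\rho}.
\]
The friction factor $f_g\ge0$ and the diameter $D>0$ may depend on the pipe. As in \cite{GHSZ}, all flows are required to satisfy
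\begin{equation}\label{subsonic}
0<q/\rho<a .
\end{equation}
For the Riemann invariants $R=(R_+,R_-)$, $R_\pm=-q/\rho\mp a\ln\rho$, the system reads
\begin{equation}\label{RI}
\partial_tR+\Lambda(R)\partial_xR=G(R),
\end{equation}
where $\Lambda=\mathrm{diag}(\lambda_+,\lambda_-)$, $\lambda_\pm=-\frac12(R_++R_-)\pm a$, and both components of $G$ equal $\frac{f_g}{8D}(R_++R_-)^2$. Condition \eqref{subsonic} defines a convex set of values of $R$ on which $\lambda_-<0<\lambda_+$.

\subsection{Conditions at the nodes}

Each node is of one of three types.
\begin{itemize}
\item A \emph{boundary node} has degree one. Its control $u$ prescribes the entering invariant: $R_+(0,t)=u(t)$ or $R_-(L,t)=u(t)$.
\item A \emph{compressor} joins the end of a pipe $i$ to the beginning of a pipe $j$. With an exponent $\kappa>0$ and a control $u$, the traces satisfy
\begin{equation}\label{comp}
q^{(i)}=q^{(j)},\qquad u=q^{(j)}\big[(\rho^{(j)}/\rho^{(i)})^\kappa-1\big].
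\end{equation}
\item A \emph{junction} has degree at least two and no control. The adjacent pipes have the same density there, and $\sum_i n_iD_i^2q^{(i)}=0$. Here $n_i=1$ if pipe $i$ ends at the node and $n_i=-1$ if it begins there.
\end{itemize}
We collect the controls in $u(t)\in\R^m$. The network of \cite{GHSZ} has two boundary nodes, one compressor and no junction.

\subsection{Reference state and nonstationary system}

We fix a steady state $(\bar R,\bar u)$ of the network that satisfies \eqref{subsonic} on the closed pipes and has non-negative compressor controls. It is smooth in $x$. Its existence is our only assumption on the lengths $L_i$; see \cite[Section 2.3]{GHSZ} for the construction in the case of two pipes. Unless stated otherwise, constants depend only on the network and on this reference state.

The deviations are $r=R-\bar R$ and $v=u-\bar u$. We write \eqref{RI} as
\begin{equation}\label{side}
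\partial_xr=F(x,r,\partial_tr):=g(x,r)-M(x,r)\partial_tr,
\end{equation}
where $M=\Lambda(\bar R+r)^{-1}$ and $g=MG(\bar R+r)-\bar R'$. Note that $g(x,0)=0$. We fix $\epsilon_*>0$ and $c\ge1$ such that \eqref{subsonic} and $c^{-1}\le|M_{jj}|\le c$ hold for $|r|\le\epsilon_*$.

Let $\bH^k=\prod_iH^k(0,L_i;\R^2)$, and let $\cH=\bH^2\times\R^{3m}$, with norm $|\cdot|$ and scalar product $\langle\cdot,\cdot\rangle$.

\begin{definition}
A \emph{trajectory} on a closed interval $I$ is a pair $r\in C(I;\bH^2)\cap C^1(I;\bH^1)$, $v\in H^2_{\rm loc}(I;\R^m)$ that satisfies \eqref{subsonic}, \eqref{side} and the node conditions. We identify it with
\[
y(t)=\big(r(\cdot,t),v(t),v'(t),v''(t)\big)\in\cH .
\]
A state $r_0\in\bH^2$ is \emph{compatible} if, for some values $v(0)$ and $v'(0)$, the node conditions and their first time derivatives hold at $t=0$, with $\partial_tr$ computed from \eqref{side}.
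\end{definition}

Every control is a smooth function of the traces of $r$. Hence a small compatible $r_0$ determines $v(0)$ and $v'(0)$, and $|v(0)|+|v'(0)|\le C\|r_0\|_{\bH^2}$. For the same reason, two trajectories on adjacent intervals can be joined to one trajectory if their states agree at the common time.

Near the reference state, the node conditions give the invariants that enter the pipes as smooth functions of the controls and of the invariants that arrive at the node. At a junction, the latter determine $n_iq^{(i)}/\rho+a\ln\rho$ for each $i$. Summation with the weights $D_i^2$ yields $\rho$, and then all $q^{(i)}$. At a compressor, fixing the arriving invariants gives
\[
dq=(q/\rho^{(i)}-a)\,d\rho^{(i)}=(q/\rho^{(j)}+a)\,d\rho^{(j)}.
\]
Thus $\rho^{(j)}/\rho^{(i)}$ has a positive derivative with respect to $q$. Since the reference control is non-negative, so has the expression for $u$ in \eqref{comp}, and the implicit function theorem applies.

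We use two standard well-posedness results.
\begin{enumerate}
\item[(W1)] For each $T_0>0$ there are $\epsilon_{T_0},C_{T_0}>0$ with the following property. Let $0<T\le T_0$, let $r_0$ be compatible with $v\in H^2(0,T)$, and let $\|r_0\|_{\bH^2}+\|v\|_{H^2(0,T)}\le\epsilon_{T_0}$. Then there is a trajectory on $[0,T]$ with these data. It is the only $C^1$-solution, and
\[
\sup_{t\in[0,T]}\|r(\cdot,t)\|_{\bH^2}\le C_{T_0}\big(\|r_0\|_{\bH^2}+\|v\|_{H^2(0,T)}\big).
\]
\item[(W2)] Let $r^\circ$ be sufficiently small in $H^2(\R;\R^2)$. Then \eqref{side}, with the datum $r^\circ$ at one end of the pipe, has a solution in $C([0,L];H^2(\R))\cap C^1([0,L];H^1(\R))$. It satisfies $\sup_x\|r(x,\cdot)\|_{H^k(\R)}\le C\|r^\circ\|_{H^k(\R)}$ for $k=2$, and for $k=3$ if $r^\circ\in H^3$.
\end{enumerate}
For (W1), see \cite[Appendix B]{BC}, and \cite{Li,Wang} for the $C^1$-theory. Our system is diagonal, and it takes the form considered in \cite{BC} as follows: rescale all pipes to one interval, continue $v$ to zero by a cubic polynomial within one time unit, and represent it as the outgoing trace of additional transport equations. We need (W1) only for one fixed $T_0$. Statement (W2) is the Cauchy theory for symmetric hyperbolic systems \cite{Kato,Majda}, with $x$ as the evolution variable.

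\subsection{The optimal control problem}

For functions on $\R$ with values in a Hilbert space, we use the uniformly local norms
\[
\ul{f}{k}=\sup_{t\in\R}\|f\|_{H^k(t,t+1)},\qquad k=0,1,2,3.
\]
Let a desired state $\bar R(x)+r^d(x,t)$ and a desired control $\bar u+v^d(t)$ be given for $t\in\R$. They need not satisfy the equations or the node conditions. With the \emph{target} $d=(r^d,v^d,\partial_tv^d,\partial_t^2v^d)$, the objective is
\begin{equation}\label{cost}
J_T(y)=\int_0^T\|r-r^d\|_{\bH^2}^2\,dt+\|v-v^d\|^2_{H^2(0,T)}=\int_0^T|y-d|^2\,dt .
\end{equation}
Only the last expression matters below, so we admit every $d:\R\to\cH$ with $\ul d1<\infty$. For a compatible $r_0$, we consider the problem
\[
\mathcal P(T):\qquad \text{minimize $J_T(y)$ over all trajectories on $[0,T]$ with } r(\cdot,0)=r_0 .
\]
For $d=0$, \eqref{cost} is the objective of \cite{GHSZ}.

\section{Nodal profiles and existence of optimal solutions}\label{sec:3}

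In this section we develop the tools for modifying a trajectory locally in time. We proceed in three steps.
\begin{itemize}
\item[(1)] We record an energy estimate in the direction of the pipes.
\item[(2)] We describe small trajectories by $m$ free functions of time and estimate this parametrization to first and second order.
\item[(3)] Cutting off these functions produces cheap comparison trajectories. They give a bound for almost optimal solutions that is uniform in $T$, and hence existence.
\end{itemize}
Throughout, $I=[\alpha,\beta]$ is an interval of length at least one, and $I^s=[\alpha-s,\beta+s]$. Constants do not depend on $I$, so the estimates extend to unbounded intervals. A \emph{cut-off for $I$} is a smooth function that equals one on $I$, is supported in $I^1$, and has a fixed bound in $C^3$. We fix an integer $\ell\ge\sum_i(cL_i+1)$.

\subsection{Sidewise energy estimate}

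\begin{lemma}\label{lem:energy}
Let $\Omega=(0,L)\times I^{cL+1}$. Let $M\in C^1(\overline\Omega)$ be diagonal, with $c^{-1}\le|M_{jj}|\le c$ and $|\partial_tM|\le c'$. Let $W,f,f_0\in L^2(\Omega)$ satisfy $\partial_xW+M\partial_tW=f$ in the sense of distributions, and
\begin{equation}\label{fbound}
\|f(x,\cdot)\|_{L^2(I')}\le c'\big(\|W(x,\cdot)\|_{L^2(I')}+\|f_0(x,\cdot)\|_{L^2(I')}\big)
\end{equation}
for almost all $x$ and all intervals $I\subset I'\subset I^{cL}$. Then $W$ belongs to $C([0,L];L^2(I^{cL}))\cap C(I;L^2(0,L))$. With $C=C(c,c',L)$ and any $x_0\in[0,L]$,
\[
\sup_x\|W(x,\cdot)\|_{L^2(I)}+\sup_{t\in I}\|W(\cdot,t)\|_{L^2(0,L)}
\le C\big(\|W(x_0,\cdot)\|_{L^2(I^{cL})}+\|f_0\|_{L^2(\Omega)}\big).
\]
\end{lemma}

\begin{proof}
Suppose first that $W\in H^1(\Omega)$. Then
\[
\partial_x(W_j^2)+\partial_t(M_{jj}W_j^2)=2f_jW_j+(\partial_tM_{jj})W_j^2 .
\]
We integrate over the trapezoid with sections $I(x)=I^{cL-c|x-x_0|}$. The lateral sides have a favorable sign because $|M_{jj}|\le c$. Therefore
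\[
\|W(x)\|^2_{L^2(I(x))}\le\|W(x_0)\|^2_{L^2(I^{cL})}
+C\Big|\int_{x_0}^x\|W(\xi)\|_{L^2(I(\xi))}^2+\|f(\xi)\|^2_{L^2(I(\xi))}\,d\xi\Big| .
\]
Next we integrate over the rectangle between two times $s,t\in I$, and average over $s$ in a unit interval that contains $t$. Since $M_{jj}$ has a fixed sign,
\[
\|W(\cdot,t)\|^2_{L^2(0,L)}\le C\sup_x\|W(x)\|^2_{L^2(I)}+C\|f\|^2_{L^2((0,L)\times I)} .
\]
A general $W$ is mollified in time. By Friedrichs' lemma, the mollified functions solve the equation with right-hand sides that converge to $f$ in $L^2$, locally in time. Apply the same computation to their differences, multiplied by a cut-off in time, and average over $x_0$. This shows convergence in both spaces of continuous functions, so the two inequalities hold for $W$. The claim follows from \eqref{fbound} and Gronwall's lemma.
\end{proof}

Let $r$ and $\tilde r$ be $C^1$-solutions of \eqref{side}. Their difference $w=\tilde r-r$ satisfies
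\begin{equation}\label{diff}
\partial_xw+\tilde M\partial_tw=\tilde Aw,\qquad
\tilde M=M(x,\tilde r),\quad \tilde A=\int_0^1F_r(x,r+\theta w,r_t)\,d\theta .
\end{equation}
Subscripts $t$ and $x$ on such coefficients denote total derivatives. Differentiating in time, we find that $W=(w,w_t,w_{tt})$ solves a system as in Lemma \ref{lem:energy}, with three copies of $\tilde M$ and with
\begin{equation}\label{fW}
f=\big(\tilde Aw,\ (\tilde Aw)_t-\tilde M_tw_t,\ (\tilde Aw)_{tt}-2\tilde M_tw_{tt}-\tilde M_{tt}w_t\big).
\end{equation}
We use this system for $|r|,|\tilde r|\le\epsilon_*$ in two cases:
\begin{itemize}
\item[(A)] $r=0$, $\tilde r\in H^2(\Omega)$ and $|\tilde r_t|\le1$;
\item[(B)] both solutions exist for $t\in\R$, and $\sup_x\big(\ul{r(x,\cdot)}3+\ul{\tilde r(x,\cdot)}2\big)\le1$.
\end{itemize}
In both cases \eqref{fbound} holds with $f_0=0$. In case (A), we have $|f|\le C|W|$ pointwise. In case (B), $\tilde M$ and $\tilde A$ are bounded in $\ul\cdot2$ uniformly in $x$, and we use $H^1\subset L^\infty$ on unit intervals. This is where the third derivative of $r$ enters.

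Moreover, in both cases $\tilde M$, $\tilde M^{-1}$, $\tilde A$ and their first derivatives in $(x,t)$ are bounded. Differentiating \eqref{diff} in $t$ and in $x$ therefore gives, almost everywhere,
\begin{equation}\label{equiv}
|w_{xt}|\le C|W|,\qquad C^{-1}|W|\le|w|+|w_x|+|w_{xx}|\le C|W| .
\end{equation}

\subsection{Parametrization by nodal profiles}

We choose a boundary node as the root. At an interior node, the pipe leading to the root is the \emph{parent}, and the others are \emph{children}. At each junction we select all children but one.

\begin{definition}
The \emph{profile} $z(t)$ of a trajectory consists of both components of $r$ at the root, the compressor components of $v$, and the values of $r_++r_-$ at the junctions in the selected pipes.
\end{definition}

A tree has $2+\sum(k-2)$ boundary nodes, where $k$ runs over the degrees of the interior nodes. Hence $z(t)\in\R^m$. At each interior node, the node conditions and the definition of $z$ are equivalent to relations
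\begin{equation}\label{Psi}
r^{\rm child}=\Psi(r^{\rm parent},z),\qquad\Psi(0,0)=0,
\end{equation}
between the traces, with smooth maps $\Psi$. Indeed, at a compressor the flux is passed on, and the ratio of the densities is $(1+u/q)^{1/\kappa}$. At a junction the density is passed on, $z$ gives the velocity in the selected children, and mass conservation gives the remaining one.

\begin{lemma}\label{lem:param}
There is $\epsilon_0>0$ such that every $z$ with $\ul z2\le\epsilon_0$ is the profile of a trajectory $Y[z]$ on $\R$. Its state $r[z]$ satisfies
\begin{equation}\label{Hk}
\sup_x\ul{r[z](x,\cdot)}k\le C\ul zk,\qquad k=2,3.
\end{equation}
Any trajectory on $I^\ell$ whose profile equals $z$ there coincides with $Y[z]$ on $I$. In particular, $Y[0]=0$, the map $Y$ commutes with time translations, and $Y[z]|_I$ depends only on $z|_{I^\ell}$.
\end{lemma}

\begin{proof}
Consider one pipe with a datum at one end that is small in $\ul\cdot2$. For $n\in\mathbb Z$, we multiply the datum by a cut-off for $[n,n+2]^\ell$, apply (W2), and keep the solution for $t\in[n,n+2]$. These pieces agree on the overlaps, by Lemma \ref{lem:energy} applied to \eqref{diff}. We start with the pipe at the root and continue through the tree by \eqref{Psi}. Composition with $\Psi$ preserves the bounds in $\ul\cdot k$ for data that are small in $\ul\cdot2$. This gives a $C^1$-solution with \eqref{Hk}.

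The boundary controls are defined by the traces, so they lie in $H^2_{\rm loc}$. By case (A) and Lemma \ref{lem:energy}, $r_{tt}$ is continuous in time with values in $L^2(0,L)$. By \eqref{side}, $r_{xt}$ and $r_{xx}$ are affine in $r_{tt}$ with continuous coefficients. Thus we have a trajectory.

For uniqueness, we use \eqref{diff} with $\tilde r=r[z]$ and with the other trajectory as $r$. The matrix $\tilde A$ is bounded on compact sets. Lemma \ref{lem:energy} with $W=w$ and \eqref{Psi} give $w=0$ pipe by pipe. Pipe $i$ shortens the time interval by at most $cL_i+1$ at each end.
\end{proof}

We decrease $\epsilon_0$ so that case (A) or (B) applies in the next lemma.

\begin{lemma}\label{lem:lip}
\begin{itemize}
\item[(i)] Let $\ul z3\le\epsilon_0$ and $\ul{z+h}2\le\epsilon_0$, and put $w=r[z+h]-r[z]$. Then
\begin{align}
\sup_x\|w(x,\cdot)\|_{H^2(I)}+\sup_{t\in I}\|w(\cdot,t)\|_{\bH^2}&\le C\|h\|_{H^2(I^\ell)},\label{up1}\\
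\|Y[z+h]-Y[z]\|_{L^2(I)}&\le C\|h\|_{H^2(I^\ell)},\label{up2}\\
\|h\|_{H^2(I)}&\le C\|Y[z+h]-Y[z]\|_{L^2(I^\ell)},\label{low}\\
\ul{Y[z]}1&\le C\ul z3.\label{Yreg}
\end{align}
\item[(ii)] If a trajectory $y$ on $I^\ell$ satisfies $\sup_t\|r(\cdot,t)\|_{\bH^2}\le\epsilon_0$, then its profile satisfies $\|z\|_{H^2(I)}\le C\|y\|_{L^2(I^\ell)}$.
\item[(iii)] If $\ul{z_n}2\le\epsilon_0$ and $z_n\to z$ in $L^2_{\rm loc}$, then $Y[z_n]\rightharpoonup Y[z]$ in $L^2_{\rm loc}(\R;\cH)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We are in case (B). On sets of small $\ul\cdot2$-norm, composition with $\Psi$ is Lipschitz continuous in $H^2(I')$, uniformly over intervals $I'$ of length at least one. Applying Lemma \ref{lem:energy} to $W$ pipe by pipe, starting at the root, we get
\[
\sup_x\|W(x,\cdot)\|_{L^2(I)}+\sup_{t\in I}\|W(\cdot,t)\|_{L^2(0,L)}\le C\|h\|_{H^2(I^\ell)} .
\]
The differences of the controls are traces of $w$ or components of $h$. With \eqref{equiv}, this proves \eqref{up1} and \eqref{up2}.

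Now we square the estimate of Lemma \ref{lem:energy}, integrate over $x_0$, and use \eqref{equiv}:
\[
\sup_x\|w(x,\cdot)\|^2_{H^2(I)}\le C\int_{I^\ell}\|w(\cdot,t)\|^2_{\bH^2}\,dt .
\]
Each component of $h$ is a linear function of traces of $w$ or a difference of controls. This gives \eqref{low}. For \eqref{Yreg}, we apply \eqref{up2} first with the base point $0$. Then we apply it with $h=z(\cdot+s)-z$, which yields $\ul{Y[z](\cdot+s)-Y[z]}0\le C|s|\ul z3$.

(ii) The proof of \eqref{low} applies in case (A).

(iii) For two profiles in the $\epsilon_0$-ball, $\tilde A$ in \eqref{diff} is uniformly bounded. By Lemma \ref{lem:energy} with $W=w$ and by \eqref{Psi}, the states and controls converge in $L^2_{\rm loc}$. By \eqref{up2} with the base point $0$, the sequence $Y[z_n]$ is bounded in $L^2_{\rm loc}(\R;\cH)$. The claim follows.
\end{proof}

The next lemma estimates the linearization error of $Y$ against functions that have one time derivative.

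\begin{lemma}\label{lem:rem}
Let $\ul z3\le\epsilon_0$. There is a linear operator $Y'[z]$ with $\|Y'[z]h\|_{L^2(I)}\le C\|h\|_{H^2(I^\ell)}$ and the following property. Let $h\in H^2(\R)$, $\ul{z+h}2\le\epsilon_0$, and $\varphi:\R\to\cH$ with $\ul\varphi1<\infty$. If $h$ has compact support or $\varphi\in L^2(\R;\cH)$, then
\begin{equation}\label{rem}
\Big|\int_\R\big\langle\varphi,\,Y[z+h]-Y[z]-Y'[z]h\big\rangle\,dt\Big|\le C\ul\varphi1\|h\|^2_{H^2(\R)} .
\end{equation}
\end{lemma}

\begin{proof}
Put $r=r[z]$, $\tilde r=r[z+h]$, $M=M(x,r)$ and $A=F_r(x,r,r_t)$. Let $\dot r$ solve the linear system $\partial_x\dot r+M\partial_t\dot r=A\dot r$, with the root components of $h$ as datum and with the linearization of \eqref{Psi} at the interior nodes. Its boundary traces and the compressor components of $h$ give the linearized controls, and this defines $Y'[z]h$. The coefficients satisfy the bounds of case (B), so the proof of \eqref{up2} gives the stated bound.

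\textbf{Estimate of the error in $H^1$.} The error $\omega=w-\dot r$ solves
\begin{equation}\label{omega}
\partial_x\omega+M\partial_t\omega=A\omega+Q,\qquad Q=(\tilde A-A)w-(\tilde M-M)w_t .
\end{equation}
By Taylor's formula, $Q=Q_1[w,w]+Q_2[w,w_t]$ with bilinear forms that depend smoothly on $(x,r,\tilde r,r_t)$. These forms and their first derivatives in $(x,t)$ are bounded, by \eqref{Hk} and \eqref{side}. Thus \eqref{diff} and \eqref{equiv} give
\[
|Q|+|Q_t|+|Q_x|\le C(|w|+|w_t|)|W| .
\]
It follows from \eqref{up1} that
\begin{equation}\label{Q}
\sup_x\|(Q,Q_t,Q_x)(x,\cdot)\|_{L^2(I)}\le C\|h\|^2_{H^2(I^\ell)} .
\end{equation}
At the root, $\omega=0$. At an interior node, $\omega^{\rm child}-\Psi_r\,\omega^{\rm parent}$ is a Taylor remainder of $\Psi$. Its norm in $H^1(I)$ is also bounded by the right-hand side of \eqref{Q}. We apply Lemma \ref{lem:energy} pipe by pipe to $(\omega,\omega_t)$, with $f_0=(Q,Q_t)$, and then use \eqref{omega} for $\omega_x$. This yields
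\begin{equation}\label{omega1}
\sup_x\|(\omega,\omega_t,\omega_x)(x,\cdot)\|_{L^2(I)}\le C\|h\|^2_{H^2(I^{2\ell})} .
\end{equation}

\textbf{The second derivatives.} Differentiating \eqref{omega} in $x$, we obtain
\[
\omega_{xx}=-\partial_t(M\omega_x)+(M_t+A)\omega_x-M_x\omega_t+A_x\omega+Q_x .
\]
The errors in the controls are traces of $\omega$ or zero. Hence each entry of $Y[z+h]-Y[z]-Y'[z]h$ that occurs in the scalar product of $\cH$ has the form $\partial_tE_1+E_0$. By \eqref{Q} and \eqref{omega1}, the $L^2$-norms of $E_0$ and $E_1$ over $I$ are at most $C\|h\|^2_{H^2(I^{2\ell})}$. If $\varphi$ is supported in $I$, an integration by parts in time bounds the left-hand side of \eqref{rem} by $C\|\varphi\|_{H^1(I)}\|h\|^2_{H^2(I^{2\ell})}$. Summing over a partition of unity subordinate to the intervals $(n,n+2)$ proves \eqref{rem}.
\end{proof}

\subsection{Comparison trajectories and a uniform bound}

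We set $\tau=4\ell+5$. Part (ii) of the following lemma replaces the Lyapunov argument behind the cheap control property in \cite{GHSZ}.

\begin{lemma}\label{lem:cut}
There is $\epsilon_c>0$ with the following properties.
\begin{itemize}
\item[(i)] Let $y$ be a trajectory on $B=[s,s+\tau]$ with $\|y\|_{L^2(B)}\le\epsilon_c$. Then there is a trajectory $\hat y$ on $\R$ that vanishes outside $B$, agrees with $y$ near the midpoint of $B$, and satisfies $\|\hat y\|_{L^2(\R)}\le C\|y\|_{L^2(B)}$.
\item[(ii)] Let $r_0$ be compatible with $\|r_0\|_{\bH^2}\le\epsilon_c$. Then there is a trajectory $\hat y$ on $[0,\infty)$ that starts at $r_0$, vanishes for $t\ge\tau$, and satisfies $\|\hat y\|_{L^2(0,\infty)}\le C\|r_0\|_{\bH^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $s=0$ and $E=\|y\|_{L^2(B)}$. There is $t_0\in[0,1]$ with $\|r(\cdot,t_0)\|_{\bH^2}\le E$. By (W1), $\|r(\cdot,t)\|_{\bH^2}\le CE$ on $[1,\tau]$. By Lemma \ref{lem:lip}(ii), the profile satisfies $\|z\|_{H^2(\ell+1,\tau-\ell)}\le CE$. Take a cut-off $\psi$ for $[\ell+2,3\ell+3]$ and put $\hat y=Y[\psi z]$. By Lemma \ref{lem:param}, $\hat y$ vanishes outside $B$ and equals $y$ on $[2\ell+2,2\ell+3]$. The bound is \eqref{up2} with the base point $0$.

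(ii) Apply (W1) on $[0,\tau]$ with the control $v(0)+tv'(0)$ determined by $r_0$. At the midpoint, switch to the trajectory given by (i). This is possible after decreasing $\epsilon_c$.
\end{proof}

\begin{lemma}\label{lem:bound}
There is $\delta_0>0$ such that the following holds for all $T>0$ and $0<\eta\le\delta_0$. Let $r_0$ be compatible and $\|r_0\|_{\bH^2}+\ul d0\le\eta$. Then every feasible $y$ with $J_T(y)\le\inf J_T+\eta^2$ satisfies
\begin{equation}\label{bound}
\|r(\cdot,t)\|_{\bH^2}+\|y\|_{L^2((t,t+1)\cap(0,T))}\le C\eta,\qquad t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
Consider the blocks $[k\tau,(k+1)\tau]$, $k\ge1$, that are contained in $[0,T]$. Call a block \emph{good} if the integral of $|y|^2$ over it is at most $7\tau\eta^2$. For small $\delta_0$, Lemma \ref{lem:cut}(i) applies to each good block. The midpoints of the good blocks divide $[0,T]$ into subintervals. Let $S$ be one of them, and let $n$ be the number of blocks contained in $S$. None of these blocks is good, and $|S|\le(n+2)\tau$.

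We define a competitor $\hat y$ on $S$. At the left end, we use Lemma \ref{lem:cut}(ii) if this end is $0$, and otherwise the second half of the trajectory from Lemma \ref{lem:cut}(i). Then we stay at zero. If the right end is the midpoint of a good block, we finish with the first half of the trajectory from Lemma \ref{lem:cut}(i) for that block. Thus $\int_S|\hat y|^2\le C\eta^2$. Replacing $y$ by $\hat y$ on $S$ gives a feasible trajectory, so $\int_S|y-d|^2\le\int_S|\hat y-d|^2+\eta^2$. Consequently,
\[
7\tau n\eta^2\le\int_S|y|^2\le4\int_S|\hat y|^2+6\int_S|d|^2+2\eta^2\le C\eta^2+6\tau(n+2)\eta^2 .
\]
Hence $n\le C$ and $\int_S|y|^2\le C\eta^2$. A unit interval meets at most two of the subintervals, which bounds the second term in \eqref{bound}.

For the first term we apply (W1). We start from time $0$ if $t\le1$, and otherwise from a time $t_0\in[t-1,t]$ with $\|r(\cdot,t_0)\|_{\bH^2}\le C\eta$.
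\end{proof}

\begin{theorem}\label{thm:exist}
Let $\delta_0$ be sufficiently small. If $r_0$ is compatible and $\|r_0\|_{\bH^2}+\ul d0\le\delta_0$, then $\mathcal P(T)$ has an optimal solution for every $T>0$.
\end{theorem}

\begin{proof}
Feasible trajectories exist by Lemma \ref{lem:cut}(ii). A minimizing sequence eventually satisfies \eqref{bound} with $\eta=\delta_0$. Its controls are bounded in $H^2(0,T)$, and its states are bounded in $C([0,T];\bH^2)\cap C^1([0,T];\bH^1)$. By the Arzel\`a--Ascoli theorem and \eqref{side}, a subsequence converges in $C^1$, and weakly in $L^2(0,T;\cH)$. The limit is a $C^1$-solution that satisfies \eqref{bound}. By (W1) on successive unit intervals, it is a trajectory. It is optimal because $J_T$ is weakly lower semicontinuous.
\end{proof}

\section{Exponential turnpike property}\label{sec:4}

We can now state the main result.

\begin{theorem}\label{thm:main}
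Let the tree-shaped network and the subsonic reference state be as in Section \ref{sec:2}. There are $\delta,K,\gamma>0$ such that to every target $d$ with $\ul d1\le\delta$ there corresponds a trajectory $y^\infty$ on $\R$, with $\ul{y^\infty}1\le K\ul d1$ and the following properties.
\begin{itemize}
\item[(i)] Let $T>0$, and let $r_0$ be compatible with $\|r_0\|_{\bH^2}\le\delta$. Then $\mathcal P(T)$ has an optimal solution. Every optimal solution satisfies, for all $t\in[0,T]$,
\begin{multline}\label{turnpike}
\|r(\cdot,t)-r^\infty(\cdot,t)\|^2_{\bH^2}+\|v-v^\infty\|^2_{H^2((t-1,t+1)\cap(0,T))}\\
\le K\big(\|r_0\|^2_{\bH^2}+\ul d1^2\big)e^{-\gamma t}+K\ul d1^2\,e^{-\gamma(T-t)} .
\end{multline}
\item[(ii)] If $\tilde y^\infty$ corresponds to a second target $\tilde d$ with $\ul{\tilde d}1\le\delta$, then for all $t\in\R$,
\[
\|r^\infty(\cdot,t)-\tilde r^\infty(\cdot,t)\|^2_{\bH^2}+\|v^\infty-\tilde v^\infty\|^2_{H^2(t-1,t+1)}
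\le K\int_\R e^{-\gamma|t-s|}|d(s)-\tilde d(s)|^2ds .
\]
\end{itemize}
\end{theorem}

The proof uses three lemmas about profiles. To construct $y^\infty$ we add a regularization with a parameter $\nu\in[0,1]$, and \emph{all constants are independent of $\nu$}. For $\nu=0$ the terms with third derivatives are omitted, and for $\nu>0$ profiles and perturbations are taken in $H^3_{\rm loc}$. We put
\[
\cN(h;I)=\|h\|^2_{H^2(I)}+\nu\|h'''\|^2_{L^2(I)},\qquad \cN(h)=\cN(h;\R).
\]
The change of the cost under a perturbation $h$ is
\[
\Delta_d(z,h)=\int_\R\Big(|Y[z+h]-d|^2-|Y[z]-d|^2+\nu|z'''+h'''|^2-\nu|z'''|^2\Big)dt .
\]
If $h$ has compact support, then so has the integrand. For two targets,
\begin{equation}\label{shift}
\Delta_{\tilde d}(z,h)=\Delta_d(z,h)+2\int_\R\langle d-\tilde d,\,Y[z+h]-Y[z]\rangle\,dt .
\end{equation}

\begin{definition}
A profile with $\ul z2\le\epsilon_0$ is \emph{$(\nu,d)$-optimal} on an interval $S$ if $\Delta_d(z,h)\ge0$ for all $h$ with compact support in $S$ and $\ul{z+h}2\le\epsilon_0$.
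\end{definition}

The first lemma gives quadratic growth of the cost. Only the base point needs a small third derivative.

\begin{lemma}\label{lem:growth}
There is $\epsilon_1\in(0,\epsilon_0/2]$ with the following property. Let $\ul z3\le\epsilon_1$ and $\ul d1\le\epsilon_1$. Assume that $\Delta_d(z,h)\ge0$ for all $h\in C_c^\infty(\R)$ with $\ul h3\le\epsilon_0/2$. Then
\begin{equation}\label{growth}
C^{-1}\cN(h)\le\Delta_d(z,h)\le C\cN(h)
\end{equation}
for all compactly supported $h$ with $\ul{z+h}2\le\epsilon_0$. In particular, $z$ is $(\nu,d)$-optimal on $\R$. If $z\in H^3(\R)$ and $d\in L^2(\R;\cH)$, then compact support may be replaced by $h\in H^3(\R)$.
\end{lemma}

\begin{proof}
Let $\varphi=Y[z]-d$. By \eqref{Yreg}, $\ul\varphi1\le C\epsilon_1$. Expanding the squares gives
\[
\Delta_d(z,h)=\|Y[z+h]-Y[z]\|^2_{L^2(\R)}+\nu\|h'''\|^2_{L^2(\R)}+2\mathcal L(h)+2\mathcal R(h),
\]
where
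\[
\mathcal L(h)=\int_\R\big(\langle\varphi,Y'[z]h\rangle+\nu z'''\cdot h'''\big)dt,\qquad |\mathcal R(h)|\le C\epsilon_1\|h\|^2_{H^2(\R)}
\]
by Lemma \ref{lem:rem}. For $h\in C_c^\infty$ and small $|\theta|$, we get $0\le\Delta_d(z,\theta h)=2\theta\mathcal L(h)+O(\theta^2)$ from \eqref{up2}. So $\mathcal L(h)=0$. By density, $\mathcal L$ vanishes on all $h$ in the statement; in the last case we use that $\varphi\in L^2(\R;\cH)$. By \eqref{up2} and \eqref{low}, the first two terms in the expansion are together equivalent to $\cN(h)$. They absorb $\mathcal R$ if $\epsilon_1$ is small.
\end{proof}

The second lemma compares such a profile with an optimal profile for which no smallness in $H^3$ is known.

\begin{lemma}\label{lem:compare}
After decreasing $\epsilon_1$, there is $\gamma_0>0$ such that the following holds. Let $z$ be $(\nu,d)$-optimal on $\R$, with $\ul z3\le\epsilon_1$ and $\ul d1\le\epsilon_1$. Let $\tilde z$ be $(\nu,\tilde d)$-optimal on an interval $S$, with $\ul{\tilde z}2\le\epsilon_1$. Put $h=\tilde z-z$ and assume that $\cN_*=\sup_s\cN(h;[s,s+1])$ is finite. Then, for all $t\in\R$,
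\begin{equation}\label{compare}
\|h\|^2_{H^2(t,t+1)}\le C\int_\R e^{-\gamma_0|t-s|}|d(s)-\tilde d(s)|^2ds+C\cN_*\,e^{-\gamma_0\operatorname{dist}(t,\R\setminus S)} .
\end{equation}
The last term is absent if $S=\R$.
\end{lemma}

\begin{proof}
Let $I^1\subset S$ and $b=3\ell+2$. Take cut-offs $\chi$ for $I$ and $\psi$ for $I^{2\ell+1}$, and put
\[
h_1=\psi h,\qquad h_2=(\psi-\chi)h .
\]
For small $\epsilon_1$, the profiles $z+h_1$, $z+h_2$ and $\tilde z-\chi h$ lie in the $\epsilon_0$-ball of $\ul\cdot2$. The pair $(z+h_1,z+h_2)$ coincides with the pair $(\tilde z,\tilde z-\chi h)$ on $I^{2\ell+1}$. In each pair, the two profiles differ only on $I^1$, so their trajectories differ only on $I^{\ell+1}$. By Lemma \ref{lem:param} and the optimality of $\tilde z$,
\[
\Delta_{\tilde d}(z,h_2)-\Delta_{\tilde d}(z,h_1)=\Delta_{\tilde d}(\tilde z,-\chi h)\ge0 .
\]
The functions $Y[z+h_j]-Y[z]$ are supported in $I^b$. Hence \eqref{shift}, \eqref{growth} and \eqref{up2} give
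\[
C^{-1}\cN(h_1)\le C\cN(h_2)+C\|d-\tilde d\|_{L^2(I^b)}\big(\cN(h_1)^{1/2}+\cN(h_2)^{1/2}\big).
\]
On $I$ we have $h_1=h$ and $h_2=0$. By Young's inequality, there is a constant $C_1\ge1$ with
\[
\cN(h;I)\le C_1\big(\cN(h;I^b)-\cN(h;I)\big)+C_1\|d-\tilde d\|^2_{L^2(I^b)} .
\]
With $\vartheta=C_1/(1+C_1)<1$, this implies
\[
\cN(h;I)\le\vartheta\,\cN(h;I^b)+\|d-\tilde d\|^2_{L^2(I^b)} .
\]
We iterate, starting from $I=[t,t+1]$. For $n=0$, and for every $n$ with $I^{nb}\subset S$,
\[
\cN(h;I)\le\vartheta^n(2nb+1)\cN_*+\sum_{k=1}^n\vartheta^{k-1}\|d-\tilde d\|^2_{L^2(I^{kb})} .
\]
We take the largest such $n$, or let $n\to\infty$ if $S=\R$. This proves \eqref{compare} with $\gamma_0=\frac1{2b}\log\frac1\vartheta$.
\end{proof}

The third lemma constructs the turnpike together with its additional derivative.

\begin{lemma}\label{lem:turnpike}
There is $\delta_1\in(0,\epsilon_1]$ such that, for $\ul d1\le\delta_1$, exactly one profile $z^\infty$ with $\ul{z^\infty}3\le\epsilon_1$ is $(0,d)$-optimal on $\R$. It satisfies $\ul{z^\infty}3\le C\ul d1$.
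\end{lemma}

\begin{proof}
Uniqueness follows from Lemma \ref{lem:compare} with $S=\R$ and $\tilde d=d$.

\textbf{A conditional estimate.} Let $z$ be $(\nu,d)$-optimal on $\R$, with $\ul z3\le\epsilon_1$ and $\ul d1\le\epsilon_1$. The zero profile is $(\nu,0)$-optimal, so Lemma \ref{lem:compare} gives $\ul z2\le C\ul d0$. The translate $z(\cdot+s)$ is $(\nu,d(\cdot+s))$-optimal, so the same lemma gives
\[
\ul{z(\cdot+s)-z}2\le C\ul{d(\cdot+s)-d}0\le C|s|\,\ul d1 .
\]
Dividing by $|s|$ and letting $s\to0$, we conclude that
\begin{equation}\label{apriori}
\ul z3\le C_*\ul d1 ,
\end{equation}
with a constant $C_*\ge1$ that is independent of $\nu$.

\textbf{The regularized problem.} Let $0<\nu\le1$, and let $d$ have compact support with $C_*\ul d1\le\epsilon_1/2$. For $\sigma\in[0,1]$, we minimize
\[
\int_\R\big(|Y[z]-\sigma d|^2+\nu|z'''|^2\big)dt\qquad\text{over } z\in H^3(\R),\quad\ul z2\le\epsilon_0 .
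\]
By \eqref{up2} and \eqref{low} with the base point $0$, this functional is finite and coercive in $H^3(\R)$. It is weakly lower semicontinuous by Lemma \ref{lem:lip}(iii), and the constraint set is closed and convex. Thus minimizers exist, and each of them is $(\nu,\sigma d)$-optimal on $\R$.

Call $\sigma$ \emph{regular} if some minimizer $z$ satisfies $\ul z3\le\epsilon_1$. In that case, \eqref{apriori} gives $\ul z3\le\epsilon_1/2$. Let $z+h$ be a minimizer for another value $\sigma'$. By \eqref{shift}, \eqref{growth} and \eqref{up2},
\[
0\ge\Delta_{\sigma'd}(z,h)\ge C^{-1}\cN(h)-C|\sigma-\sigma'|\,\|d\|_{L^2(\R)}\,\cN(h)^{1/2} .
\]
Therefore
\[
\ul h3\le\nu^{-1/2}\cN(h)^{1/2}\le C\nu^{-1/2}\|d\|_{L^2(\R)}|\sigma-\sigma'| .
\]
So $\sigma'$ is regular whenever the right-hand side is at most $\epsilon_1/2$. This step size depends on $\nu$ and $d$, but not on $\sigma$. The value $\sigma=0$ is regular, with $z=0$, and finitely many steps show that $\sigma=1$ is regular. We obtain a $(\nu,d)$-optimal profile that satisfies \eqref{apriori}.

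\textbf{Passage to the limit.} Now let $\ul d1\le\delta_1$. Put $d_n=\chi_nd$ with a cut-off $\chi_n$ for $[-n,n]$, so that $\ul{d_n}1\le C\ul d1$. For small $\delta_1$, the previous step provides $(1/n,d_n)$-optimal profiles $z_n$ with $\ul{z_n}3\le C\ul d1\le\epsilon_1$. A subsequence converges in $H^2_{\rm loc}$ to a profile $z^\infty$ with the same bound. Let $h\in C_c^\infty$ with $\ul h3\le\epsilon_0/2$. By \eqref{up2} with the base points $z^\infty$ and $z^\infty+h$,
\[
Y[z_n]\to Y[z^\infty],\qquad Y[z_n+h]\to Y[z^\infty+h]\qquad\text{in }L^2_{\rm loc}(\R;\cH).
\]
The regularization contributes $O(1/n)$ to $\Delta_{d_n}(z_n,h)\ge0$. Hence $\Delta_d(z^\infty,h)\ge0$ for $\nu=0$, and Lemma \ref{lem:growth} shows that $z^\infty$ is $(0,d)$-optimal on $\R$.
\end{proof}

We are ready to prove the main theorem. From now on, $\nu=0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We define $y^\infty=Y[z^\infty]$. By Lemmas \ref{lem:turnpike} and \ref{lem:lip},
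\begin{equation}\label{ybound}
\ul{y^\infty}1+\sup_t\|r^\infty(\cdot,t)\|_{\bH^2}\le C\ul d1 .
\end{equation}
Part (ii) follows from Lemma \ref{lem:compare} with $S=\R$, together with \eqref{up1} and \eqref{up2}. Optimal solutions exist by Theorem \ref{thm:exist}.

Let $y$ be optimal, let $\Theta(t)$ be the left-hand side of \eqref{turnpike}, and put $\eta=\|r_0\|_{\bH^2}+\ul d1$. If $\eta=0$, then $y=y^\infty=0$, so we assume that $\eta>0$. We first show that there is $\delta_2>0$ such that $\eta\le\delta_2$ implies
\begin{equation}\label{sym}
\Theta(t)\le C\eta^2\big(e^{-\gamma_0t}+e^{-\gamma_0(T-t)}\big),\qquad t\in[0,T].
\end{equation}
Lemma \ref{lem:bound} and \eqref{ybound} give $\Theta(t)\le C\eta^2$. So it is enough to consider $T\ge6\ell+5$ and $t\in[2\ell+2,T-2\ell-2]$.

Let $z$ be the profile of $y$, and put $\tilde z=\psi z$ with a cut-off $\psi$ for $[\ell+1,T-\ell-1]$. By Lemmas \ref{lem:bound} and \ref{lem:lip}(ii), $\ul{\tilde z}2\le C\eta\le\epsilon_1$ if $\delta_2$ is small. By Lemma \ref{lem:param},
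\[
Y[\tilde z]=y\qquad\text{on }[2\ell+1,T-2\ell-1].
\]
Let $h$ be supported in $S=[3\ell+2,T-3\ell-2]$, with $\ul{\tilde z+h}2\le\epsilon_0$. Then $Y[\tilde z+h]=Y[\tilde z]$ outside $S^\ell$. Replacing $y$ by $Y[\tilde z+h]$ on $S^\ell$ therefore gives a feasible trajectory, whose cost is $J_T(y)+\Delta_d(\tilde z,h)$. Hence $\tilde z$ is $(0,d)$-optimal on $S$. Lemma \ref{lem:compare} yields
\[
\|\tilde z-z^\infty\|^2_{H^2(s,s+1)}\le C\eta^2e^{-\gamma_0\operatorname{dist}(s,\R\setminus S)},\qquad s\in\R .
\]
Now \eqref{up1} and \eqref{up2}, with the base point $z^\infty$ and $I=[t-1,t+1]$, prove \eqref{sym}.

It remains to remove $r_0$ from the second term. We set $\gamma=\gamma_0/3$. If $T\le4$, then \eqref{turnpike} follows from $\Theta\le C\eta^2$. If $t\le3T/4$, it follows from \eqref{sym}, because $T-t\ge t/3$. Let $T>4$ and $t>3T/4$. Since trajectories can be joined, the restriction of $y$ to $[T/2,T]$ is optimal for its own initial state. By \eqref{sym} and \eqref{ybound},
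\[
\|r(\cdot,T/2)\|^2_{\bH^2}\le C\big(\|r_0\|^2_{\bH^2}e^{-\gamma_0T/2}+\ul d1^2\big).
\]
The proof of \eqref{sym} does not depend on the initial time. For small $\delta$, we may thus apply it on $[T/2,T]$. Using $t-1>T/2$ and $t-T/2\ge T-t$, we obtain
\[
\Theta(t)\le C\big(\|r_0\|^2_{\bH^2}e^{-\gamma_0T/2}+\ul d1^2\big)e^{-\gamma_0(T-t)} .
\]
Since $T/2\ge t/3$, this proves \eqref{turnpike}.
\end{proof}

\begin{remark}\label{rem:source}
For $d=0$ we have $y^\infty=0$, and \eqref{turnpike} gives
\[
\|r(\cdot,t)\|^2_{\bH^2}\le Ke^{-\gamma t}\|r_0\|^2_{\bH^2},\qquad\|v\|_{H^2(0,T)}\le C\|r_0\|_{\bH^2} .
\]
In \cite{GHSZ} the controls are restricted by $\|v_i\|_{H^2(0,T)}\le\epsilon(T)$, and the initial state is taken sufficiently small in relation to $\epsilon(T)$. By the second inequality, our optimal solutions then satisfy this constraint, so both problems have the same optimal solutions. This recovers \cite[Theorem 4.1]{GHSZ}, now for all lengths for which the subsonic steady state exists.
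\end{remark}

\section{Periodic and stationary targets}\label{sec:5}

In this section we identify the turnpike in the two classical situations.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, we have, for all $T>0$,
\begin{equation}\label{value}
\big|\min J_T-J_T(y^\infty)\big|\le C\big(\|r_0\|^2_{\bH^2}+\ul d1^2\big).
\end{equation}
Moreover, there is $\delta'\in(0,\delta]$ such that the following holds for $\ul d1\le\delta'$.
\begin{itemize}
\item[(i)] If $d$ is $P$-periodic, then $y^\infty$ is $P$-periodic and minimizes $J_P$ among all $P$-periodic trajectories.
\item[(ii)] If $d$ does not depend on time, then $y^\infty$ is a steady state. It is the unique minimizer of $|y-d|^2$ among all steady states that satisfy \eqref{subsonic}.
\end{itemize}
\end{corollary}

\begin{proof}
For an optimal $y$, we have
\[
\big||y-d|^2-|y^\infty-d|^2\big|\le|y-y^\infty|\big(|y|+|y^\infty|+2|d|\big).
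\]
We apply the Cauchy--Schwarz inequality on unit intervals. Summing with the help of \eqref{turnpike}, \eqref{bound} and \eqref{ybound} gives \eqref{value}.

(i) The profile $z^\infty(\cdot+P)$ is also $(0,d)$-optimal, so it equals $z^\infty$ by Lemma \ref{lem:turnpike}. Let $y$ be $P$-periodic with $J_P(y)\le J_P(y^\infty)$. Then the mean value of $|y|^2$ is at most $C\ul d1^2$. For small $\delta'$, there is thus a time $t_0$ with $\|r(\cdot,t_0)\|_{\bH^2}\le\delta$. Estimate \eqref{value} on $[t_0,t_0+nP]$ gives $nJ_P(y)\ge nJ_P(y^\infty)-C$. We divide by $n$ and let $n\to\infty$.

(ii) By (i), $z^\infty$ and $y^\infty$ have every period, so they are constant. Let $y$ be a steady state with $|y-d|\le|y^\infty-d|$. Then $|y|\le C|d|$, and $y=Y[z]$ with a small constant profile $z$ by Lemma \ref{lem:param}. Put $h_n=\chi_n(z-z^\infty)$ with a cut-off $\chi_n$ for $[-n,n]$. For large $n$, the integrand of $\Delta_d(z^\infty,h_n)$ is non-positive for $|t|\le n-\ell$ and zero for $|t|\ge n+\ell+1$. Hence $\Delta_d(z^\infty,h_n)\le C$ uniformly in $n$. On the other hand, \eqref{growth} bounds it from below by $2nC^{-1}|z-z^\infty|^2$. Thus $z=z^\infty$.
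\end{proof}

\section{Conclusions}\label{sec:6}

Near a subsonic steady state of a tree-shaped gas network, the exponential turnpike property holds for all small targets with one small time derivative. It covers the state and the controls, it does not require short pipes, and all constants are independent of the horizon. The key step is the $H^3$-bound for the profile of the turnpike, which allows us to compare it with optimal solutions that are only known to lie in $H^2$.

The result is local, and the rate $\gamma$ is not explicit. Uniqueness of the solutions of $\mathcal P(T)$ is not claimed; the estimate holds for each of them. The parametrization uses the tree structure and the controls at all boundary nodes, so networks with cycles or with fewer controls are not covered.

\end{document}
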